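# Systems of Simultaneous Generalized Vector Quasiequilibrium Problems: A Direct Existence Proof from the Brouwer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Ansari, Lin, and Su for systems of simultaneous generalized vector quasiequilibrium problems. The theorem concerns continuous trifunctions which are properly quasiconvex in the last argument and nonnegative on the diagonal. The constraints are continuous maps with compact convex values in locally convex spaces, defined on a compact convex set. Our proof consists of one application of the Brouwer theorem, to an explicit map of a polytope, and one passage to the limit. It uses no scalarization, maximum theorem, or multivalued fixed-point theorem, and it does not need the completeness and compact base assumptions of the original statement. The applications to vector saddle points and Debreu-type equilibria follow by substitution.

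**Key Words.** Systems of vector quasiequilibrium problems, properly quasiconvex functions, Brouwer fixed-point theorem, Nash map, vector saddle points, Debreu-type equilibria.

## 1. Introduction and Formulations

In 2005, Ansari, Lin, and Su (Ref. 1) proved an existence theorem for arbitrary families of simultaneous vector quasiequilibrium problems. Their model grew out of the simultaneous variational inequalities of Husain and Tarafdar (Ref. 2) and the vector quasiequilibrium problems of Fu (Ref. 3). Following Fu, they scalarize the data over a weak\* compact base of the dual cone and show that the resulting sets of minimizers are convex. They then apply two maximum theorems and conclude by the Kakutani–Fan–Glicksberg theorem.

For related problems, the compact base was later avoided by Long, Huang, and Teo (Ref. 4) and by Hou, Gong, and Yang (Ref. 5); see Ref. 6 for systems. These papers still rest on the Kakutani–Fan–Glicksberg theorem, while Lin and Chen (Ref. 7) use its extension by Himmelberg. A proof along these lines has to construct an auxiliary solution map and verify that it is upper semicontinuous with nonempty convex values.

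A second approach regards the problem as an abstract economy in the sense of Shafer and Sonnenschein (Ref. 8); see for example Ref. 9. The difficulty then lies in the equilibrium theorem for such economies. Tan and Yuan (Ref. 10), for instance, prove one by combining an existence theorem for qualitative games with the approximation method of Ionescu Tulcea (Ref. 11). Approximation has also been applied to vector quasiequilibrium problems by Patriche (Ref. 12).

In this paper, we derive Theorem 3.1 of Ref. 1 directly from the Brouwer theorem. The usual proof of a fixed-point theorem in a locally convex space already consists of a finite-dimensional approximation and a limit. We show that these two steps can be made to yield the whole existence theorem, with no auxiliary solution map and no intermediate equilibrium theorem.

The ingredients are classical, and the second approach is the closest to ours. The enlargement of the constraints by a neighborhood of the origin is the method of Refs. 10–11. The distinction between feasible and infeasible points in (2) below is a standard device for abstract economies; see Refs. 13–14. The map (3) is modeled on that of Nash (Ref. 15), and finite nets are used as in the proof of the Schauder–Tychonoff theorem. Our contribution is to combine these ideas into one short argument.

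Section 2 collects the definitions and tools, and Section 3 contains the proof. Sections 4 and 5 record two applications.

All vector spaces are real and all topological spaces are Hausdorff. For a subset $A$ of a topological vector space (t.v.s.), $\bar A$ is its closure and $\operatorname{co}A$ is its convex hull. Cones contain the origin. For a convex cone $P$, we write $z\le_P z'$ when $z'-z\in P$.

Let $I$ be a nonempty index set of any cardinality. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex sets in locally convex t.v.s. $E_i$ and $F_i$, and put

$$X=\prod_{i\in I}X_i,\qquad Y=\prod_{i\in I}Y_i.$$

The coordinates of $x\in X$ and $y\in Y$ are written $x_i$ and $y_i$. The remaining data are a t.v.s. $Z_i$, closed convex cones $C_i(x)\subseteq Z_i$ for $x\in X$, multivalued maps $S_i:X\to2^{X_i}$ and $T_i:X\to2^{Y_i}$, and trifunctions

$$f_i:X\times Y\times X_i\to Z_i,\qquad g_i:X\times Y\times Y_i\to Z_i.$$

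The space $Z_i$ is ordered by the closed convex cone

$$P_i=\bigcap_{x\in X}C_i(x).$$

The problem, with the name given to it in Ref. 1, is the following.

**(SSGVQEP)(I)** Find $(\bar x,\bar y)\in X\times Y$ satisfying, for every $i\in I$, the constraints $\bar x_i\in S_i(\bar x)$, $\bar y_i\in T_i(\bar x)$ and the relations

$$f_i(\bar x,\bar y,u)\in C_i(\bar x),\quad\forall u\in S_i(\bar x),$$

$$g_i(\bar x,\bar y,v)\in C_i(\bar x),\quad\forall v\in T_i(\bar x).$$

**Remark 1.1.** Forms (II) and (III) in Ref. 1 ask instead that these values avoid $-C_i(\bar x)\setminus\{0\}$ and $-\operatorname{int}C_i(\bar x)$, respectively. If $C_i(\bar x)$ is pointed and is not the whole space, then it is disjoint from both sets. For such cones, a solution of form (I) solves all three forms.

## 2. Preliminaries

**Definition 2.1.** See Ref. 16. A map $h$ from a convex set into a t.v.s. ordered by $P$ is properly quasiconvex if, whenever $u$ lies on a segment $[u',u'']$ of its domain,

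$$h(u)\le_P h(u')\quad\text{or}\quad h(u)\le_P h(u'').$$

**Definition 2.2.** A multivalued map $T:\mathcal X\to2^{\mathcal Y}$ between topological spaces is:

(i) upper semicontinuous if $\{x:T(x)\subseteq O\}$ is open for every open $O$;

(ii) lower semicontinuous if $\{x:T(x)\cap O\ne\emptyset\}$ is open for every open $O$;

(iii) continuous if it has both properties.

We use three textbook facts on compactness. A product of compact spaces is compact, and the projection along a compact factor maps closed sets to closed sets. The third fact is the following.

**Lemma 2.1.** See Ref. 17. If $\mathcal X$ is compact and $T:\mathcal X\to2^{\mathcal Y}$ is upper semicontinuous with compact values, then the graph of $T$ is closed and $T(\mathcal X)$ is compact.

**Proof.** If $v\notin T(x)$, take disjoint open sets $O\ni v$ and $O'\supseteq T(x)$. For $x'$ near $x$, the set $T(x')$ lies in $O'$ and so misses $O$. Hence, the graph is closed. Given an open cover of $T(\mathcal X)$, finitely many of its members cover $T(x)$, and they also cover $T(x')$ for all $x'$ in a neighborhood of $x$. Finitely many such neighborhoods cover $\mathcal X$. □

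The only fixed-point theorem that we need is that of Brouwer.

**Theorem 2.1.** See Ref. 18. A continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

## 3. Existence of Solutions of (SSGVQEP)

We keep the setting of Section 1.

**Theorem 3.1.** Suppose that the following conditions hold for every $i\in I$.

(i) $X_i$ is compact.

(ii) $S_i$ and $T_i$ are continuous and have nonempty convex values; the values of $S_i$ are closed and those of $T_i$ are compact.

(iii) $f_i$ and $g_i$ are continuous and, for all $(x,y)\in X\times Y$:

 (a) $f_i(x,y,x_i)\in P_i$ and $g_i(x,y,y_i)\in P_i$;

 (b) $f_i(x,y,\cdot)$ and $g_i(x,y,\cdot)$ are properly quasiconvex.

Then, (SSGVQEP)(I) has a solution.

**Proof.** We treat the two families together. Let $J$ be the disjoint union of two copies of $I$. According as $j$ is the first or the second copy of $i$, let $(H_j,W_j,A_j,h_j,Q_j)$ stand for

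$$(E_i,X_i,S_i,f_i,P_i)\quad\text{or}\quad(F_i,Y_i,T_i,g_i,P_i).$$

Put $W=X\times Y=\prod_jW_j$ and regard $A_j$ as a map of $w=(x,y)\in W$. By Lemma 2.1 applied on $X$, the graph of $A_j$ is closed and $K_j=A_j(W)$ is a compact subset of $W_j$. Define

$$U_j(w)=\{u\in W_j:h_j(w,u)\notin Q_j\}.$$

The graph of $U_j$ is open in $W\times W_j$ by continuity, and $w_j\notin U_j(w)$ by (a). Also, $U_j(w)$ is convex. Indeed, if $u\in[u',u'']$ and $h_j(w,u)\in Q_j$, then by (b) one of $h_j(w,u')$, $h_j(w,u'')$ lies in $h_j(w,u)+Q_j\subseteq Q_j$.

Since $P_i\subseteq C_i(x)$ for all $x$, it suffices to find $\bar w\in W$ with

$$\bar w_j\in A_j(\bar w),\qquad A_j(\bar w)\cap U_j(\bar w)=\emptyset,\qquad\forall j\in J.\tag{1}$$

*Step 1. Approximate Solutions.* Fix $V=\prod_jV_j$, where each $V_j$ is an open convex symmetric neighborhood of $0$ in $H_j$, and $V_j=H_j$ for all but finitely many $j$. Choose finite sets $D_j\subseteq K_j$ with $K_j\subseteq D_j+V_j$, taking a single point when $V_j=H_j$. Then,

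$$\Delta=\prod_j\operatorname{co}D_j\subseteq W$$

is a finite-dimensional polytope, so its topology is Euclidean. The set

$$R_j=\{w\in W:w_j\in A_j(w)+\bar V_j\}$$

is closed, being the projection along $K_j$ of the closed set $\{(w,a):a\in A_j(w),\ w_j-a\in\bar V_j\}$. For $w\in\Delta$, put

$$M_j(w)=\{d\in D_j\cap(A_j(w)+V_j):\ w\notin R_j\ \text{ or }\ d\in U_j(w)\}.\tag{2}$$

For each $d\in D_j$, the set $\{w\in\Delta:d\in M_j(w)\}$ is open in $\Delta$, because $A_j$ is lower semicontinuous, $R_j$ is closed, and $U_j$ has open graph. Let $\lambda_{j,d}(w)$ be the distance from $w$ to the complement of this set in $\Delta$, or $1$ if the complement is empty. Thus, $\lambda_{j,d}$ is continuous and nonnegative, and it is positive exactly when $d\in M_j(w)$. The formula

$$N_j(w)=\frac{w_j+\sum_{d\in D_j}\lambda_{j,d}(w)\,d}{1+\sum_{d\in D_j}\lambda_{j,d}(w)},\qquad j\in J,\tag{3}$$

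defines a continuous map $N:\Delta\to\Delta$. By Theorem 2.1, it has a fixed point $w$; that is,

$$\sum_{d\in D_j}\lambda_{j,d}(w)(d-w_j)=0,\qquad\forall j\in J.$$

If some $M_j(w)$ were nonempty, this would give

$$w_j\in\operatorname{co}M_j(w)\subseteq A_j(w)+V_j.$$

Then $w\in R_j$, so $M_j(w)\subseteq U_j(w)$ by (2). By convexity, $w_j\in U_j(w)$, which is false. Hence, every $M_j(w)$ is empty.

For each $a$ in the nonempty set $A_j(w)$, there is a point $d\in D_j\cap(a+V_j)$. Since $d\notin M_j(w)$, we have both $w\in R_j$ and $d\notin U_j(w)$. Writing $w^V$ for $w$, we have proved that, for all $j\in J$,

$$w^V_j\in A_j(w^V)+\bar V_j,\tag{4}$$

$$W_j\cap(a+V_j)\not\subseteq U_j(w^V),\qquad\forall a\in A_j(w^V).\tag{5}$$

*Step 2. Passage to the Limit.* The sets $V$ form a neighborhood base of $0$ in $\prod_jH_j$; direct them by reverse inclusion. By (4), there are points $a^V\in\prod_jA_j(w^V)$ with $w^V-a^V\to0$. These points lie in the compact set $\prod_jK_j\subseteq W$. Along a subnet, therefore, $a^V$ and $w^V$ converge to a common limit $\bar w\in W$. Since $A_j$ has closed graph, $\bar w_j\in A_j(\bar w)$ for all $j$.

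Suppose that $u\in A_j(\bar w)\cap U_j(\bar w)$. Since $U_j$ has open graph, there is an open neighborhood $O$ of $0$ in $H_j$ such that, eventually along the subnet,

$$W_j\cap(u+O+O)\subseteq U_j(w^V).$$

Eventually, we also have $V_j\subseteq O$ and, by lower semicontinuity, a point $a\in A_j(w^V)\cap(u+O)$. Then $a+V_j\subseteq u+O+O$, contrary to (5). This proves (1). □

**Remark 3.1.** Theorem 3.1 of Ref. 1 has the same conclusion and all of the above hypotheses. It assumes in addition that $F_i$ is complete, $Z_i$ is locally convex, $C_i$ has closed graph, and the dual cone of $P_i$ has a weak\* compact convex base. That theorem is therefore proved in full.

**Remark 3.2.** Take $I$ to be a singleton, $f_i=g_i=0$, $Y_i=\{0\}$, and $S_i$ single-valued. Then Theorem 3.1 becomes the Schauder–Tychonoff theorem, and in finite dimension the Brouwer theorem. So the one substantial result that we quote is itself a special case of the statement, and no proof can do with less.

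**Remark 3.3.** The proof in Ref. 1 works on the closed convex hulls of the sets $T_i(X)$. These need not lie in $Y_i$, so the trifunctions may be undefined there. For example, let $X=[0,1]$ and let $Y$ consist of the finitely supported sequences in $\ell^2$, with unit vectors $e_n$. Let $T(x)=\{\gamma(x)\}$, where $\gamma(0)=0$, $\gamma(1/n)=e_n/n$, and $\gamma$ is affine on each interval $[1/(n+1),1/n]$. The closed convex hull of $T(X)$ contains $\sum_n2^{-n}e_n/n$, which is not in $Y$. The proof above takes convex hulls of finite sets only, so it never leaves $X\times Y$.

## 4. Systems of Vector Saddle-Point Problems

The next result is Theorem 4.1 of Ref. 1 without the additional assumptions listed in Remark 3.1. The substitution is the one used there.

**Theorem 4.1.** Assume (i) and (ii) of Theorem 3.1. For every $i\in I$, let $\ell_i:X_i\times Y_i\to Z_i$ be continuous, with $\ell_i(\cdot,v)$ and $-\ell_i(u,\cdot)$ properly quasiconvex for all $u\in X_i$ and $v\in Y_i$. Then, there is $(\bar x,\bar y)\in X\times Y$ such that, for all $i\in I$, we have $\bar x_i\in S_i(\bar x)$, $\bar y_i\in T_i(\bar x)$, and

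$$\ell_i(u,\bar y_i)-\ell_i(\bar x_i,\bar y_i)\in C_i(\bar x),\quad\forall u\in S_i(\bar x),$$

$$\ell_i(\bar x_i,\bar y_i)-\ell_i(\bar x_i,v)\in C_i(\bar x),\quad\forall v\in T_i(\bar x).$$

**Proof.** Adding a constant vector preserves proper quasiconvexity. Hence, Theorem 3.1 applies to

$$f_i(x,y,u)=\ell_i(u,y_i)-\ell_i(x_i,y_i),\qquad g_i(x,y,v)=\ell_i(x_i,y_i)-\ell_i(x_i,v),$$

which vanish at $u=x_i$ and $v=y_i$, respectively. □

## 5. Debreu-Type Equilibrium Problem

Theorem 5.1 of Ref. 1 is recovered in the same way. Let $(x^i,u)$ denote the point obtained from $x\in X$ by replacing $x_i$ with $u\in X_i$.

**Theorem 5.1.** Let $X_i$ and $S_i$ be as in Theorem 3.1. For every $i\in I$, let $\varphi_i:X\to Z_i$ be continuous, with $\varphi_i(x^i,\cdot)$ properly quasiconvex for all $x\in X$. Then, there is $\bar x\in X$ such that, for all $i\in I$, we have $\bar x_i\in S_i(\bar x)$ and

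$$\varphi_i(\bar x^i,u)-\varphi_i(\bar x)\in C_i(\bar x),\quad\forall u\in S_i(\bar x).$$

**Proof.** Apply Theorem 3.1 with $Y_i=T_i(x)=\{0\}$, $g_i=0$, and $f_i(x,y,u)=\varphi_i(x^i,u)-\varphi_i(x)$. □
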